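# Preconception in indirect scoring: an ordinal characterization and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistent monotonicity allows a ranking of incompletely compared alternatives to rest on a preconception that confirms itself. We call a ranking *unprejudiced* if it is the ranking of a score vector to which some continuous monotone rule for recomputing scores converges, on the given profile, from all initial scores. Two theorems are proved. The first characterizes these rankings by an ordinal, two-sided form of self-consistency. The second shows that no algorithm can decide whether one alternative is above another in all of them. This holds even for a single individual reporting strict preferences. Consequently, no effectively listed system of ordinal axioms, each instance of which involves finitely many profiles, admits exactly the unprejudiced rankings.

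## 1 Introduction

When every individual ranks all the alternatives, it is easy to tell whether a verdict depends on the choice of a positional scoring rule. The verdicts common to all such rules are described by a simple dominance relation [1].

For incomplete preferences, positional rules give way to indirect scoring, in which the score of an alternative depends on the scores of its opponents. Chebotarev and Shamis [2] studied it through the axiom of *Self-Consistent Monotonicity* (SCM). They showed that SCM holds whenever the scores solve a monotone system of equations, and listed four procedures of this form. They also noticed that SCM tolerates *preconception*: several alternatives may be ranked high merely because they met one another. They proposed Splitting Balance as a remedy, and named the axiomatic construction of indirect scoring procedures as their final goal.

We take freedom from preconception literally. A rule is applied repeatedly to some initial scores, and its result on the profile at hand must not depend on them. Which rankings can arise in this way, and on which verdicts do they all agree?

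Our main result is that both questions are algorithmically undecidable, although a profile is a finite object with finitely many rankings. Thus the gap noticed in [2] cannot be closed exactly by adding further axioms of the usual finite kind.

The closest earlier result is in [3]: for complete profiles, self-consistency is equivalent to solving a monotone system. That theorem does not ask whether the system determines its solution. Csató [4] showed that self-consistency can admit opposite rankings of one profile. Further axioms and their conflicts are studied in [4–6]. The possible and necessary winners of [7] concern a different and decidable problem, in which the method is fixed and the missing comparisons vary.

Outside social choice, undecidability is known for lattice-ordered groups [8], monotone interpretations of rewriting systems [9], and global stability of a given map [10]. In our problem the input contains only wins and losses, and the map is unknown.

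Section 2 fixes the notation, and Section 3 shows a preconception that survives Splitting Balance. Unprejudiced rankings are defined in Section 4 and characterized in Section 5. Section 6 shows that the four procedures of [2] produce them. Section 7 proves the main theorem, and Section 8 gives its consequences.

## 2 Notation

Let $J=\{1,\dots,n\}$ be the set of alternatives, and let there be $m$ individuals. If individual $p$ compares $i$ with $j$, the outcome is $a_{ij}^p=1-a_{ji}^p\in\{1,\frac12,0\}$: a *win*, *draw* or *loss* of $i$. The reported outcomes form a *profile*.

A profile is *indivisible* if every nonempty proper subset of $J$ has a member with a win or a draw against a nonmember. Splitting Balance [2] forbids a subset with no such member to be ranked entirely above its complement. It places no restriction on indivisible profiles.

A *ranking* is a weak order on $J$. Each score vector $s\in\mathbb R^n$ induces one. Vectors are compared coordinatewise.

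A *record* is a finite multiset of pairs $(a,y)$, where $a$ is an outcome and $y$ is the opponent's score. The record of $i$ under $s$ is
$$R_i(s)=\langle(a_{ik}^p,s_k)\mid k,p\rangle .$$
We say that $R$ *majorizes* $R'$, written $R\succeq R'$, if after deleting some wins from $R$ and some losses from $R'$, the remaining pairs can be matched one-to-one so that $a\ge a'$ and $y\ge y'$ in each match. We write $R\succ R'$ if something is deleted or some inequality is strict.

Composing matchings shows that $\succeq$ is transitive. The function
$$\varphi(R)=\tanh\sum_{(a,y)\in R}(2a-1+\tanh y)$$
strictly increases along $\succ$. Hence $R\succ R'$ exactly when $R\succeq R'$ and $R\ne R'$. The axiom of [2] reads as follows.

**Self-consistent monotonicity (SCM).** *If $R_i(s)\succeq R_j(s)$, then $s_i\ge s_j$. If $R_i(s)\succ R_j(s)$, then $s_i>s_j$.*

This condition depends only on the ranking induced by $s$.

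## 3 An Example

In the opening example of [2], alternative 1 beats 2 three times, 1 draws three times with 3, and 2 draws three times with 4. One expects 3 to be above 4. SCM permits the order $(4,2,1,3)$, and Splitting Balance excludes it.

Now add an alternative 5 that draws once with each of the others. The profile becomes indivisible. Give $4,2,5,1,3$ the scores $2,1,0,-1,-2$, respectively.

No alternative majorizes a higher one. Alternative 2 is the only one with losses. Alternative 1 is the only one with three comparisons against score $-2$. The best opponent of 3 is weaker than the best opponent drawn with or beaten by any higher alternative. The worst opponent of 5 is weaker than all opponents of 2 and 4. So SCM and Splitting Balance both hold, with 4 first and 3 last.

## 4 Unprejudiced Rankings

**Definition 1.** A *rule* is a real function $F$ on records that is continuous in the opponents' scores and satisfies $F(R)>F(R')$ whenever $R\succ R'$. A *weak rule* is defined in the same way with $\ge$ in place of $>$.

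For a fixed profile, write $F(s)$ for the vector with components $F(R_i(s))$. This map preserves the order of vectors. A *solution* of $F$ is a vector with $F(s)=s$. For a rule, these are equations of the kind considered in [2, Theorem 2], solved for $s_i$, and every solution satisfies SCM.

**Definition 2.** A ranking of a profile is *unprejudiced* if it is induced by a vector $s$ for which there is a rule $F$ with $F^k(x)\to s$ for every $x\in\mathbb R^n$.

In the example, every rule preserves the pair of inequalities $x_1\ge x_2$, $x_3\ge x_4$. They hold for equal initial scores, and hence in the limit, where SCM makes them strict. So every unprejudiced ranking puts 3 above 4.

We use two standard facts about order-preserving maps. Both hold for weak rules.

- **(A)** If $F$ is bounded, its iterates from a constant vector below its range increase to the least solution. Those from a constant vector above its range decrease to the greatest solution. If the solution is unique, the iterates from every vector therefore converge to it.
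- **(B)** If all iterates converge to $s$, then $F(x)\le x$ implies $s\le x$, and $F(y)\ge y$ implies $s\ge y$.

## 5 A Necessary and Sufficient Condition

A *bracket* of length $T$ for a ranking is a chain of score vectors
$$x^0\le x^1\le\dots\le x^T=y^T\le\dots\le y^1\le y^0$$
in which $x^0$ and $y^0$ are constant, $x^T$ induces the ranking, and
$$R_j(y^l)\succeq R_i(x^k)\ \Longrightarrow\ y_j^{l+1}\ge x_i^{k+1}\qquad(i,j\in J;\ 0\le k,l<T).\tag{1}$$
Thus lower and upper estimates start from indifference and meet, each step being self-consistent with every step on the other side.

**Theorem 1.** *For a ranking that satisfies SCM on a given profile, the following are equivalent:*

1. *it is unprejudiced;*
2. *it is induced by the unique solution of a bounded weak rule;*
3. *it has a bracket.*

We need two lemmas. The first adapts McShane's extension formula [11].

**Lemma 1.** *Let records $R_\nu$ and numbers $z_\nu\in[c,C]$ be given for finitely many $\nu$, and let $\mathcal R$ be a finite set of records. There is a weak rule $E$ with values in $[c,C]$, Lipschitz in the scores, such that*
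$$E(R)=\max\bigl(\{c\}\cup\{z_\nu\mid R\succeq R_\nu\}\bigr)\qquad(R\in\mathcal R).$$

*Proof.* Let $d(R,R')$ be the least nonnegative amount by which all scores in $R$ must be raised for it to majorize $R'$, or $\infty$ if none suffices. With the outcomes fixed, $d$ is either identically infinite or 1-Lipschitz in the scores of $R$. By transitivity, it does not increase when $R$ is replaced by a majorizing record. Take
$$E(R)=\max\{c,\ \max_\nu(z_\nu-Kd(R,R_\nu))\}$$
with $K$ large. ∎

**Lemma 2.** *Let a bounded weak rule $G$ have the unique solution $s$.*

*(a) There is a bounded weak rule $G'$ with the unique solution $s$ such that $G'(x)=s$ for all $x$ near $s$.*

*(b) There are bounded rules with a unique solution arbitrarily close to $s$. If $s$ satisfies SCM, this solution can be made equal to $s$.*

*Proof.* (a) For small $\delta>0$, let $\rho:\mathbb R\to\mathbb R$ equal $s_i$ on each interval $[s_i-\delta,s_i+\delta]$, be the identity outside the intervals $(s_i-2\delta,s_i+2\delta)$, and be linear in between. Define $G'$ by applying $\rho$ to all scores in a record and then applying $G$. Then $G'(x)=s$ near $s$.

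As $\delta\to0$, all solutions of $G'$ approach $s$, since they are bounded and their limit points solve $G$. Let $x\le s$ be the least solution. For small $\delta$, the vector $z=\rho(x)$ satisfies $x\le z\le s$. Thus $G(z)=x\le z$, so $z=s$ by (A) and (B). Hence $x=s$. The greatest solution is treated symmetrically.

(b) Let $H$ be a bounded rule that is Lipschitz on our profile, for example $\varphi$. Then $F=(1-\eta)G'+\eta H$ is a bounded rule for $0<\eta<1$. As $\eta\to0$, its solutions approach $s$. Near $s$ it is a contraction for small $\eta$, so its solution is unique.

If $s$ satisfies SCM, choose $\epsilon>0$ so small that the numbers $z_i=s_i-\epsilon\varphi(R_i(s))$ are nondecreasing along majorization. Lemma 1 gives $E$ with $E(R_i(s))=z_i$. With $H=E+\epsilon\varphi$ we obtain $F(s)=s$. ∎

*Proof of Theorem 1.* (1)⇒(2). Take $F$ and $s$ from Definition 2. Let $G$ be $F$ with its values truncated to $[\min s,\max s]$. The least solution $x$ of $G$ satisfies $x\le s$. Then $F(x)\le s$, so truncation can only raise $F(x)$, giving $F(x)\le x$. By (B), $x=s$. The same holds for the greatest solution.

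(2)⇒(1). Apply Lemma 2(b) and (A).

(2)⇒(3). Iterate $G'$ from constant vectors below and above its range. Both sequences converge monotonically to $s$, and they reach it because $G'$ is constant near $s$. Monotonicity of $G'$ gives (1).

(3)⇒(2). Apply Lemma 1 to the records $R_i(x^k)$ and the values $x_i^{k+1}$, with $c$ and $C$ the constants in $x^0$ and $y^0$. Let $\mathcal R$ contain all records of the bracket. Then $E(x^k)\ge x^{k+1}$, and (1) gives $E(y^l)\le y^{l+1}$. By induction, every solution of $E$ lies between $x^k$ and $y^k$ for all $k$, so it equals $x^T$. A solution exists by (A). ∎

Whether a chain is a bracket depends only on the order of its entries. So the existence of a bracket of a *given* length can be decided by finite search.

## 6 Four Procedures That Give Unprejudiced Rankings

The procedures in [2, Table 1] have equations $f(R_i(s),s_i)=0$, where
$$f(R,z)=\sum_{(a,y)\in R}\psi(a,z,y)-\kappa z .$$

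| Procedure | $\psi(a,z,y)$ | $\kappa$ | Scores |
|---|---|---|---|
| Zermelo, Bradley–Terry | $a-z/(z+y)$ | 0 | positive |
| Daniels, Ginovker | $ay/z-(1-a)z/y$ | 0 | positive |
| Cowden | $ay(1-z)-(1-a)z(1-y)$ | 0 | in $(0,1)$ |
| Generalized row sum | $\varepsilon(\gamma(2a-1)-z+y)$ | 1 | real |

The first three apply to indivisible profiles. The last applies to all profiles, with $\varepsilon>0$, $\varepsilon m(n-2)\le1$ and $\gamma=mn+1/\varepsilon$. All four satisfy SCM [2].

**Proposition 1.** *On their domains, these procedures give unprejudiced rankings. In particular, every profile has an unprejudiced ranking.*

*Proof.* Let $s$ be the score vector and $I=[\min s,\max s]$. On $I$, each $\psi$ strictly increases in $a$ and $y$, strictly decreases in $z$, and satisfies
$$\psi(a,z,y)=-\psi(1-a,y,z),\qquad \psi(1,z,y)\ge0 .$$
For the generalized row sum, the last inequality says that $I$ has length $D\le\gamma$. To check this, note that the equations imply $\sum_i s_i=0$. They can then be rewritten so that $s_i$ is a sum of $m(n-1)$ terms: $2a_{ij}^p-1$ for a reported comparison and $(s_i-s_j)/\gamma$ for a missing one. An uncompared alternative has score 0. So $D>\gamma$ would give $|s_i|<m(n-1)D/\gamma\le D/2$ for all $i$, which is impossible.

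Given $R$, truncate its scores to $I$. Let $G(R)$ be the largest $z\in I$ with $f(R,z)\ge0$, or $\min I$ if there is none. This is a bounded weak rule with $G(s)=s$.

Let $x\le s$ be its least solution. Then $f(R_i(x),x_i)\le0$ for every $i$. This follows from the definition of $G$ if $x_i<\max I$, and from $x_i=s_i$ and $x\le s$ otherwise. Summing over $i$ gives $\kappa\sum x_i\ge0=\kappa\sum s_i$. If $\kappa>0$, then $x=s$.

If $\kappa=0$, all these inequalities are equalities. By strict monotonicity, $x_i=s_i$ then implies $x_k=s_k$ for every opponent $k$ of $i$. Equality holds at a lowest alternative, so it holds everywhere by indivisibility.

The greatest solution is treated symmetrically, and Theorem 1 applies. ∎

## 7 The Main Theorem

A *two-counter machine* has finitely many states and two nonnegative integer counters, initially zero. In each nonhalting state it does one of two things. It increments a counter and moves to a prescribed state. Or it tests a counter, moving to one state if the counter is zero, and decrementing it and moving to another state otherwise. No algorithm decides whether such a machine halts [12, Chapter 14].

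**Theorem 2.** *From any two-counter machine one can compute an indivisible profile without draws, and two alternatives $i,j$, with the following properties.*

*(a) If the machine halts, some unprejudiced ranking has $i$ alone in first place.*

*(b) If it does not halt, every unprejudiced ranking has $j$ strictly above $i$.*

The proof occupies the rest of this section.

### 7.1 Inequalities Between Monotone Functions

A *term* is obtained by applying unary function symbols to the variable $t$ or to one of the constants $\alpha,\beta$. A *clause* is a disjunction
$$U_1>V_1\ \vee\ \dots\ \vee\ U_r>V_r\tag{2}$$
of inequalities between terms. An implication with weak inequalities as premises and a strict inequality as conclusion is a clause.

A finite system of clauses is *solvable* if there are reals $\alpha<\beta$ and continuous nondecreasing functions $\mathbb R\to\mathbb R$ that make every clause true for all $t\in[\alpha,\beta]$.

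**Lemma 3.** *From a two-counter machine one can compute a system that is solvable if and only if the machine halts.*

*Proof.* There are four *events*: incrementing or decrementing either counter. For an event $e$, let $N_e(k)$ be $k$ plus the number of occurrences of $e$ in the first $k$ steps. If $e^+,e^-$ are the two events of a counter, its value is $N_{e^+}-N_{e^-}$.

We use a symbol $g$, a symbol $u_q$ for each state $q$, and symbols $\lambda_e,\mu_e$ for each event. With $q_0$ the initial state, the first clauses are
$$g(t)>t,\qquad u_{q_0}(\alpha)>\alpha,\qquad \mu_e(\alpha)>\alpha,\qquad \alpha>\lambda_e(\alpha).\tag{3}$$

Each transition from $q$ to $q'$ has the premise $u_q(t)\ge t$. The zero branch and the positive branch of a test have, respectively, the additional premise
$$\mu_{e^-}(t)\ge\lambda_{e^+}(t),\qquad\qquad \mu_{e^+}(t)\ge g(\lambda_{e^-}(t)).\tag{4}$$
Put $g_e=g\circ g$ if the transition performs $e$, and $g_e=g$ otherwise. We require the premises of the transition to imply each of
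$$\beta>g(t),\quad u_{q'}(g(t))>g(t),\quad \mu_e(g(t))>g_e(\mu_e(t)),\quad g_e(\lambda_e(t))>\lambda_e(g(t)),\tag{5}$$
for all four events $e$.

*Suppose the system is solvable.* Put $t_k=g^k(\alpha)$. This sequence is nondecreasing. We claim that if the machine is in state $q$ after $k$ steps, then
$$t_k\in[\alpha,\beta],\qquad u_q(t_k)>t_k,\qquad \lambda_e(t_k)<t_{N_e(k)}<\mu_e(t_k).$$
For $k=0$ this follows from (3).

Assume it for $k$. A zero counter has $N_{e^+}=N_{e^-}$, and a positive counter has $N_{e^+}\ge N_{e^-}+1$. So the premises of the transition actually taken hold at $t_k$. Now (5) and the monotonicity of $g_e$ give the claim for $k+1$.

If the machine never halted, the $t_k$ would converge to a fixed point of $g$ in $[\alpha,\beta]$, contrary to (3).

*Suppose the machine halts after $T$ steps.* We use functions that are constant near the integers, a device familiar from analog simulation [13]. Take $\alpha=0$ and $\beta=T+1$. On $[k-\frac13,k+\frac13]$, put $g=k+1$ for every integer $k$, and put
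$$\lambda_e=N_e(k)-\tfrac13,\qquad \mu_e=N_e(k)+\tfrac13\qquad(0\le k\le T).$$
Extend these to continuous nondecreasing functions. Let $S_q\subseteq\{0,\dots,T\}$ be the set of times spent in $q$, and put
$$u_q(t)=t+\tfrac13-\min\{1,\operatorname{dist}(t,S_q)\}.$$
This function is nondecreasing, and (3) holds.

The premise $u_q(t)\ge t$ means that $t$ is within $\frac13$ of some $k\in S_q$. For such $t$, the two conditions in (4) hold exactly when the counter is zero and positive, respectively. Hence the premises hold only for the transition actually taken at step $k$, and then $k<T$.

In that case $g(t)=k+1$ and $g_e(\lambda_e(t))=g_e(\mu_e(t))=N_e(k+1)$. These identities give (5). ∎

### 7.2 The Profile

Take the system of Lemma 3. Append the disjuncts $t>\beta$ and $\alpha>t$ to every clause. This changes nothing on $[\alpha,\beta]$ and makes the clauses true elsewhere. Let $\sigma_1,\sigma_2,\dots$ be new function symbols.

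Begin with three alternatives, named $o,\alpha,\beta$. Build the profile in five steps, with every comparison reported by a separate individual.

**Step 1.** For each clause (2), create a *left copy*. It has a *root*, standing for $t$, and one *node* for each occurrence of a function symbol in $\sigma_1(U_1),\dots,\sigma_r(U_r)$. Each node beats, once, the alternative standing for its argument: another node, the root, $\alpha$ or $\beta$. The root beats each of the $r$ outermost nodes once.

Create a *right copy* in the same way from $V_1,\dots,V_r$. Nodes and roots are called *cells*. The alternatives that a cell beats in this step are its *inputs*.

**Step 2.** List the following ordered pairs, called *requirements*:

- $(v,o)$ for every cell $v$;
- $(\beta,\alpha)$;
- $(v,\beta)$ for every left root $v$;
- $(\alpha,v)$ for every right root $v$.

Let their number be $M\ge2$, and create *inspectors* $p_0,\dots,p_M$. For each requirement, $p_0$ has one win over its first member. Inspector $p_\ell$ has the same wins, except that for the $\ell$th requirement it beats the second member instead.

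**Step 3.** Create $i$ and $j$. Alternative $i$ beats $p_0$ twice, and $j$ beats every inspector once.

**Step 4.** Let $B$ be the number of comparisons so far. Let $o$ and each inspector beat every left cell $B$ more times.

**Step 5.** Assign *types* to all alternatives except $o$. The type of a node is its function symbol, and the type of a root is its clause. Four more types are $\{\alpha\}$, $\{\beta\}$, the set of inspectors, and $\{i,j\}$. Number the types $1,\dots,N$. Let $P$ be one more than the number of comparisons so far. Give each alternative of type $\tau$ a further $\tau P$ wins and $\tau P$ losses against $o$.

Step 5 makes the profile indivisible.

### 7.3 From a Ranking to a Halting Run

We prove (b). Suppose the iterates of a rule $F$ converge to $s$ from every vector, and $s_i\ge s_j$. We show that the system is solvable.

First, $s_{p_0}>s_{p_\ell}$ for all $\ell\ge1$. Otherwise the two wins of $i$ over $p_0$ could be matched with the wins of $j$ over $p_0$ and $p_\ell$. Since $j$ has further wins, SCM would give $s_j>s_i$.

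Next, every requirement $(v,w)$ satisfies $s_v>s_w$. The losses of the corresponding inspector $p_\ell$ are among those of $p_0$. So $s_w\ge s_v$ would imply $R_{p_\ell}(s)\succeq R_{p_0}(s)$, contradicting the preceding paragraph.

For a type $\tau$ of cells with $r$ inputs, let $Q_\tau(z_1,\dots,z_r)$ be the record consisting of:

- one win against each of the scores $z_1,\dots,z_r$;
- $\tau P$ wins and $\tau P$ losses against $s_o$;
- $B$ further losses against each of $s_o,s_{p_0},\dots,s_{p_M}$.

Put $F_\tau=F\circ Q_\tau$. This function is continuous and nondecreasing.

Let $x\le s\le y$, where $x$ and $y$ differ from $s$ only on cells. For a cell $v$ of type $\tau$ with inputs $w_1,\dots,w_r$, we have
$$F(R_v(x))\le F_\tau(x_{w_1},\dots,x_{w_r})\quad\text{if $v$ is a left cell},\tag{6}$$
$$F(R_v(y))\ge F_\tau(y_{w_1},\dots,y_{w_r})\quad\text{if $v$ is a right cell}.\tag{7}$$
Indeed, the record of a left cell is $Q_\tau$ with extra losses. A right cell has at most $B$ losses outside Step 5. Its losses to inspectors can be matched with identical losses in $Q_\tau$. Its losses to cells can be matched with losses against $s_o$, because every cell is above $o$. The remaining losses of $Q_\tau$ are deleted.

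Interpret the constants as $s_\alpha<s_\beta$, and each function symbol as the function $F_\tau$ of its type. Fix a clause (2) and $t\in[s_\alpha,s_\beta]$. With $\tau$ the type of its roots, put
$$h(z_1,\dots,z_r)=F_\tau(\sigma_1(z_1),\dots,\sigma_r(z_r)).$$
We claim that
$$h(U_1(t),\dots,U_r(t))>t>h(V_1(t),\dots,V_r(t)).\tag{8}$$

Define $x\le s$ as follows. Give the left root the score $t$, which is strictly below its score in $s$. Give each node $v$ of this copy the smaller of $s_v$ and the value of its term at $t$. Leave all other scores unchanged.

Since $F(x)\le s$, inequality (6) gives $F(R_v(x))\le x_v$ for every alternative other than this root. If the first inequality in (8) failed, (6) would give the same at the root. Then $F(x)\le x$, so $s\le x$ by (B), a contradiction.

For the second inequality, give the right root the score $t$, which is strictly above its score in $s$. Give each node $v$ of the right copy the larger of $s_v$ and the value of its term. Then (7) and (B) apply in the same way.

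Since $h$ is nondecreasing, (8) implies $U_\nu(t)>V_\nu(t)$ for some $\nu$. Thus every clause holds on $[s_\alpha,s_\beta]$, and the machine halts by Lemma 3.

### 7.4 From a Halting Run to a Ranking

We prove (a). Write $[z]$ for the point of $[0,1]$ nearest to $z$.

Take a solution of the system. After an increasing affine change of scale, $\alpha$, $\beta$ and the values of all subterms on $[\alpha,\beta]$ lie in $(0,1)$. Truncate the values of all functions to $[0,1]$. Because of the appended disjuncts, every clause now holds for all $t\in[0,1]$. Put $\sigma_\nu(z)=2\nu+z$.

Fix a clause, and write $U=(U_1,\dots,U_r)$ and $V=(V_1,\dots,V_r)$. By compactness, uniform continuity and monotonicity, there is $\delta\in(0,1]$ such that
$$\max_\nu\bigl(U_\nu(t)-V_\nu(t')\bigr)\ge\delta\qquad\text{for all }t,t'\in[0,1]\text{ with }t'\le t+\delta .$$
Define
$$h(z)=\Bigl[\max_{0\le t\le1}\Bigl(t+\frac\delta2-\frac2\delta\max_\nu\bigl(U_\nu(t)-z_\nu\bigr)^+\Bigr)\Bigr].$$
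This function is continuous and nondecreasing, and
$$h(U(t))\ge\min\{1,t+\delta/2\},\qquad h(V(t'))\le\max\{0,t'-\delta/2\}.\tag{9}$$
For the second bound, the terms with $t\ge t'-\delta$ are negative, and the others are below $t'-\delta/2$.

For a record $R$, let $w_1\ge w_2\ge\cdots$ be the scores of the opponents beaten, counted with multiplicity. Define a function $G_\tau$ for each type:

| Type | $G_\tau(R)$ |
|---|---|
| node with symbol $\theta$ | $\theta([w_1])$ |
| root of a clause with function $h$ | $h([w_r-2],[w_{r-1}-4],\dots,[w_1-2r])$ |
| $\alpha$ or $\beta$ | the corresponding constant |
| inspector | $\tanh\sum_k(1+\tanh w_k)$ |
| $i$ or $j$ | $C+\tanh w_2$ |

Here $C-1$ exceeds all values in the other rows.

Call $R$ *eligible* for $\tau$ if it has at least $\tau P$ wins and fewer than $(\tau+1)P$ losses. Let $G(R)$ be the maximum of $-1$ and the numbers $G_\tau(R)$ for which $R$ is eligible.

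Passing to a majorizing record does not decrease the number of wins or any $w_k$, and does not increase the number of losses. So $G$ is a bounded weak rule.

By Step 5, each alternative other than $o$ is eligible for its own type only. Alternative $o$ has too many losses to be eligible for any type. Hence, in every solution of $G$:

- $o$ has score $-1$, and all other scores are nonnegative;
- $\alpha$ and $\beta$ have their prescribed scores;
- nodes with symbol $\sigma_\nu$ have scores in $[2\nu,2\nu+1]$;
- all other cells have scores in $[0,1]$.

The highest opponents beaten by a cell are therefore its inputs, and the inputs of a root come in a known order. The equations of a left copy reduce to $t=h(U(t))$ for the score $t$ of its root. Those of a right copy reduce to $t=h(V(t))$. By (9), the only solutions are $t=1$ and $t=0$, respectively.

The roots determine the nodes, then the inspectors, and then $i$ and $j$. So $G$ has a unique solution $s$.

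Every requirement $(v,w)$ has $s_v>s_w$. Thus $p_0$ is above all other inspectors. The second highest opponent beaten by $i$ is $p_0$, while that beaten by $j$ is another inspector. Hence $s_i>s_j$, and $i$ is alone in first place.

By Lemma 2(b), a bounded rule has a unique solution with the same property. Its ranking is unprejudiced by (A). This completes the proof of Theorem 2. ∎

Informally, to forget all initial scores, a rule must carry each left root upward through a whole interval and each right root downward through it. The two copies are judged by the same rule. Finitely many comparisons thus impose inequalities at every point of the interval, and there is room in it for a computation of any length.

## 8 Consequences for Axiomatization

**Corollary 1.** *The following problems are undecidable, even for indivisible profiles in which one individual reports only strict preferences:*

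1. *whether $j$ is above $i$ in every unprejudiced ranking;*
2. *whether a given ranking is unprejudiced.*

*On these profiles, no computable function of $n$ bounds the length of the shortest bracket of an unprejudiced ranking.*

*Proof.* Number the comparisons in the profile of Theorem 2 by $0,\dots,L-1$. Let numbers 0 and 1 be a win and a loss of the same alternative against $o$. Replace each alternative $v$ by copies $(v,z)$, $z\in\mathbb Z_L$. If comparison $c$ is between $v<w$, compare $(v,z)$ with $(w,z+c)$ for every $z$, with the same outcome.

No pair is now compared twice, so one individual can report everything. Comparisons 0 and 1 produce a directed cycle through all copies of $o$. Every other alternative beats some copy of $o$ and loses to some copy of $o$. So the new profile is indivisible.

When all copies of each alternative have its original score, they also have its original record. The iterates of any rule from such vectors therefore reproduce the original iterates. Every initial vector lies between two constant vectors. Hence the unprejudiced rankings of the new profile are exactly the original ones with all copies tied.

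Problem 1 is now undecidable by Theorem 2. An algorithm for problem 2 would solve problem 1 by enumerating rankings. A computable bound on bracket length would solve problem 2 by Theorem 1. ∎

By an *effective axiom system* we mean an algorithmically generated, possibly infinite list of constraints. Each constraint names finitely many profiles and specifies which combinations of their rankings are allowed. SCM, Splitting Balance, neutrality, anonymity and the ordinal form of macrovertex independence [4] are all of this kind. A ranking of a profile is *admitted* if it is part of some assignment of rankings to all profiles that meets every constraint.

**Corollary 2.** *Suppose an effective axiom system admits every unprejudiced ranking. Then on some indivisible profile it admits a ranking with $i$ above $j$, although all unprejudiced rankings put $j$ above $i$.*

*Proof.* Each profile has finitely many rankings. By compactness, a ranking is not admitted exactly when finitely many constraints exclude it. Such an exclusion can be found by search.

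If the assertion failed, a machine would run forever exactly when all rankings of its profile with $i$ above $j$ were excluded. Searching for these exclusions while running the machine would decide whether it halts. ∎

## 9 Concluding Remarks

Theorem 1 gives an exact ordinal description of the unprejudiced rankings. It asks for a finite chain of unspecified length, as Archimedean conditions do. Corollary 2 shows that it cannot be replaced by an effective list of finite constraints. This does not prevent the characterization of particular procedures.

Definition 2 requires convergence only on the profile being ranked. Every bounded rule defines a procedure satisfying SCM on all profiles, by taking its least solution. However, the rule built in Section 7 may have several solutions on other profiles. We have not determined whether undecidability persists when one rule must converge on all profiles, or when its equations must have the additive form of Section 6.

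## References

[1] B. Fine, K. Fine, Social choice and individual ranking I, II, *Rev. Econ. Stud.* 41 (1974) 303–322, 459–475.

[2] P. Yu. Chebotarev, E. Shamis, Preference fusion when the number of alternatives exceeds two: indirect scoring procedures, *J. Franklin Inst.* 336 (1999) 205–226; arXiv:math/0602171.

[3] P. Yu. Chebotarev, E. Shamis, Characterizations of scoring methods for preference aggregation, *Ann. Oper. Res.* 80 (1998) 299–332.

[4] L. Csató, An impossibility theorem for paired comparisons, *Cent. Eur. J. Oper. Res.* 27 (2019) 497–514.

[5] J. González-Díaz, R. Hendrickx, E. Lohmann, Paired comparisons analysis: an axiomatic approach to ranking methods, *Soc. Choice Welf.* 42 (2014) 139–169.

[6] L. Csató, Some impossibilities of ranking in generalized tournaments, arXiv:1701.06539.

[7] H. Aziz, M. Brill, F. Fischer, P. Harrenstein, J. Lang, H. G. Seedig, Possible and necessary winners of partial tournaments, *J. Artif. Intell. Res.* 54 (2015) 493–534.

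[8] A. M. W. Glass, Y. Gurevich, The word problem for lattice-ordered groups, *Trans. Amer. Math. Soc.* 280 (1983) 127–138.

[9] H. Zantema, Total termination of term rewriting is undecidable, *J. Symbolic Comput.* 20 (1995) 43–60.

[10] V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.* 62 (2001) 442–462.

[11] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934) 837–842.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[13] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* 138 (1995) 67–100.
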